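# On Exact Computation with an Infinitely Wide Max-Pooling Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the kernel of an infinitely wide AlexNet or VGG19 be computed exactly? These architectures motivated the Convolutional Neural Tangent Kernel (CNTK) algorithm of Arora et al. (2019), but both use max pooling, which that algorithm does not cover. With max pooling the limiting kernel is known to exist, and the general method for evaluating it has been sampling.

This paper determines the cost of exact evaluation. The kernel has no elementary formula, even for one $2\times2$ window. Nevertheless, $b$ bits of it can be computed deterministically in time $4^w$ times a polynomial in $b$, the depth and the image size, where $w$ is the number of positions in a pooling window. This is polynomial time for AlexNet and VGG19. The exponential factor is unavoidable. For a *fixed* net with two $3\times3$ convolutional layers and global max pooling on three-channel images, the problem is #P-hard, and time $2^{o(w)}\mathrm{poly}(b)$ is impossible under the Exponential Time Hypothesis. With one convolutional layer it is polynomial again.

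## 1 Introduction

What does it cost to evaluate a classic convolutional architecture at infinite width? As the number of channels grows, the inner product between the parameter gradients of a randomly initialized net on two inputs tends to a deterministic kernel (Jacot et al., 2018). For convolutional nets this is the CNTK. Arora et al. (2019) asked how AlexNet and VGG19 perform in this limit. They gave an exact dynamic program for nets with no pooling or with global *average* pooling.

Their program works because a ReLU looks at one position at a time. Each step is then a bivariate Gaussian integral, given by an arccosine and a square root. AlexNet and VGG19, however, take maxima over $3\times3$ and $2\times2$ windows. A pair of windows involves up to 18 correlated Gaussians, and the gradient depends on which of them are largest. This leaves a basic question:

> *For which max-pooling nets can the infinite-width kernel be computed exactly?*

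We call a computation *exact* if it returns any requested number $b$ of bits at a cost polynomial in $b$. An arccosine is exactly computable in this sense. The cost of sampling is exponential in $b$.

**Our contributions.** The answer is governed by the number $w$ of positions in a window.

- *No closed form (Theorem 3.1).* With a single $2\times2$ window, the CNTK is already a non-elementary function of the pixels.
- *An exact algorithm (Theorem 4.1).* The CNTK can be computed in time $4^w$ times a polynomial in everything else, including the depth. The cost is quadratic in the number of pixels up to logarithms, as for average pooling. No non-degeneracy of the images is assumed.
- *A matching lower bound (Theorem 5.1).* Take the architecture of Arora et al. with any fixed number $L\ge2$ of convolutional layers, and replace global average pooling by global max pooling. Exact computation becomes #P-hard. Under the Exponential Time Hypothesis, the factor $4^w$ cannot be improved to $2^{o(w)}$. The condition $L\geq 2$ is sharp.

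### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=z_+=\max(z,0)$. All Gaussians are centered, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Inequalities between vectors are coordinatewise. A rational has $b$ bits if its numerator and denominator have at most $b$ bits. The Exponential Time Hypothesis (ETH) states that for some $c>0$, 3-SAT on $n$ variables has no deterministic algorithm running in time $O(2^{cn})$.

## 2 Related Work

The closed form for ReLU is due to Cho and Saul (2009). It underlies the convolutional kernels of Novak et al. (2019) and Arora et al. (2019). Our description by feature maps follows Daniely et al. (2016) and Bietti and Mairal (2019). Zandieh et al. (2021) and Han et al. (2022) gave fast approximations for average pooling and for scalar activation functions.

Yang (2020) proved that the tangent kernel converges for a broad class of architectures, pooling included, and expressed the limit through Gaussian expectations. The Neural Tangents library (Novak et al., 2020) uses Monte Carlo estimates when such expectations have no analytic form. Liang et al. (2022) evaluated the Gaussian process kernel of maxout nets by numerical integration. There the competing pairs of variables are i.i.d., which reduces the dimension of the integrals. In a pooling window they are correlated through the image. We know of no earlier exact algorithm or hardness result for max-pooling kernels.

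Our algorithm uses the recursion of Schläfli (1858) and Plackett (1954) for orthant probabilities, and a moment formula of Tallis (1961). Koyama and Takemura (2015) organized such a recursion as a system of $2^m$ differential equations in dimension $m$, which they solved numerically for nonsingular covariances. Solving linear differential equations to high precision by Taylor steps is also standard (van der Hoeven, 1999). We add a bit-complexity bound that covers singular covariances, and a stability analysis through arbitrarily many layers.

Computing polytope volumes is #P-hard (Dyer and Frieze, 1988; Khachiyan, 1989), and the idea of reading subset sums from a piecewise polynomial volume comes from that work. Orthant probabilities with *arbitrary* covariance are #P-hard because they count linear extensions (Brightwell and Winkler, 1991). These results do not settle the case of a fixed net. Its covariances come from overlapping receptive fields of bounded size, and its kernel adds up the contributions of all positions.

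## 3 Convolutional Neural Tangent Kernel with Max Pooling

**CNN definition.** The net has convolutions numbered $h=0,\dots,L$. Convolution $h$ has $F_h$ taps. At output position $r$, tap $a$ reads input position $r[a]$. A dummy position $\bot$ represents zero padding: everything indexed by $\bot$ is zero, and $\bot[a]=\bot$. This covers arbitrary filter sizes and strides, as well as fully-connected layers.

Let $x^{(0)}=x$ be the image, and define

$$\tilde x^{(h)}_r=\sqrt{\frac{2}{F_hC_h}}\sum_{a=1}^{F_h}W^{(h)}_a x^{(h)}_{r[a]},\qquad x^{(h+1)}_p=\max_{r\in\mathcal W_p\cup\{\bot\}}\tilde x^{(h)}_r .$$

The weights are i.i.d. standard Gaussians. For $h\ge1$, $C_h$ is the number of channels, and for $h=0$ we omit this factor. The maximum is taken channel by channel over a window $\mathcal W_p$ of at most $w$ positions, with $\mathcal W_\bot=\emptyset$. Windows may overlap.

Since $\bot$ contributes a zero, a window of size one is a ReLU, and a larger window is a ReLU followed by max pooling. Convolution $L$ has one output position and one output channel, and gives the output $f(x)$. With biases, normalization and dropout removed, VGG19 has this form with $w=4$, and AlexNet with $w=9$.

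**CNTK formula.** Fix images $x,x'$. All matrices below are indexed by the positions of both images. Put

$$[\mathcal L_hK]_{rr'}=\frac2{F_h}\sum_aK_{r[a],\,r'[a]} .$$

1. Let $K^{(0)}$ be the Gram matrix of the pixels, and set $\Sigma^{(0)}=\Theta^{(0)}=\mathcal L_0K^{(0)}$.
2. For $h\in[L]$, draw $Z\sim\mathcal N(0,\Sigma^{(h-1)})$. Let $M_p$ be the maximum of $Z$ over $\mathcal W_p\cup\{\bot\}$, and let $I_p$ be the maximizer, with ties broken by a fixed order. Set

$$K^{(h)}_{pp'}=\mathbb E[M_pM_{p'}],\qquad T^{(h)}_{pp'}=\mathbb E\big[\Theta^{(h-1)}_{I_pI_{p'}}\big],\tag{1}$$

$$\Sigma^{(h)}=\mathcal L_hK^{(h)},\qquad\Theta^{(h)}=\mathcal L_h\big(K^{(h)}+T^{(h)}\big).\tag{2}$$

3. The CNTK value $\Theta(x,x')$ is the entry of $\Theta^{(L)}$ between the two outputs.

For $w=1$ this is the recursion of Arora et al., up to a constant factor. Appendix A derives it from Yang's theorem. All our results concern the kernel defined by (1) and (2).

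A function is *elementary* if it is built from complex constants by finitely many algebraic operations, exponentials and logarithms. This includes inverse trigonometric functions, so the CNTK is elementary when $w=1$.

**Theorem 3.1 (No closed form).** *Consider the net with $L=1$, a $1\times1$ filter and one $2\times2$ window. Let $x$ and $x'_\rho$ be the $2\times2$ four-channel images with pixels*

$$(e_1,e_3,0,0)\qquad\text{and}\qquad(\rho e_1+\sqrt{1-\rho^2}\,e_2,\ e_4,\ 0,\ 0).$$

*Then $\rho\mapsto\Theta(x,x'_\rho)$ is not elementary on any open subinterval of $(-1,1)$.*

This is consistent with the classical appearance of dilogarithms in four-dimensional orthant probabilities. Appendix B shows that the non-elementary part does not cancel in the kernel.

## 4 Exact Computation with Small Windows

**Theorem 4.1 (Exact algorithm).** *Suppose every layer has at most $N$ positions and every window has at most $w$. Suppose $F$ bounds the numbers of taps and input channels. Given images whose entries are $b$-bit rationals, a deterministic algorithm computes $\Theta(x,x')$ within $2^{-b}$ using*

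$$N^2\,(4^w+F)\cdot\mathrm{poly}\big(w,L,b,\log(NF)\big)$$

*bit operations. The value $\Theta(x,x')$ does not depend on how ties are broken.*

The running time is polynomial whenever $w=O(\log N)$. For VGG19, a pair of windows requires at most 16 triangular systems of differential equations, each with 128 unknown functions.

The main difficulty is near-ties, which occur wherever an image is nearly flat. At a tie, $K^{(h)}$ is only $\frac12$-Hölder in the entries of $\Sigma^{(h-1)}$. An entrywise analysis would therefore double the number of digits at every layer. Worse, the law of $I_p$ is discontinuous there.

We handle the first problem by measuring errors through Gaussian couplings, in which each layer is Lipschitz. For the second, we prove that positions with nearly equal pre-activations have nearly equal gradients, with a Hölder exponent of order $1/L$. Choosing the wrong one is then harmless. The proof is in Appendix C.

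## 5 Hardness of Global Max Pooling

Let $\mathrm{GMP}_L$ be the following net on $P\times P$ images with three channels. It has $L$ convolutional ReLU layers with $3\times3$ filters, stride one and zero padding. These are followed by one maximum over all positions and a linear readout. Thus $w=P^2$.

**Theorem 5.1 (Depth threshold).** *Fix $L$. Consider computing the CNTK of $\mathrm{GMP}_L$ within $2^{-b}$, given $b$ in unary and two images with $b$-bit rational entries.*

1. *For $L=1$ this takes polynomial time.*
2. *For every $L\ge2$ it is #P-hard under polynomial-time Turing reductions. Under ETH it cannot be done in time $2^{o(P^2)}\mathrm{poly}(b)$.*

*Part 2 also holds for computing the prediction of CNTK regression with a single training image.*

Under ETH, the two theorems determine the dependence on the window up to the constant in the exponent. They also show that adding layers can make the kernel easier. Global max pooling on a $2^k\times2^k$ image is a composition of $k$ poolings of size $2\times2$. Placing a convolution between consecutive poolings, as VGG does, turns a #P-hard kernel into a polynomial-time one.

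The reduction has three steps. First, we construct a polyhedron with $O(n)$ constraints whose measure, as a function of a level $t$, has a kink at every subset sum of $n$ given numbers. Each constraint has at most three variables and nonnegative coefficients, so it fits in the corners of one receptive field. Second, we write these constraints into an image with $O(n)$ pixels. The brightness of one more pixel encodes $t$, and the squared kernel distance between two such images gives the integral of the measure. Third, finite differences isolate one kink, whose size counts the solutions. The proof is in Appendix D.

## 6 Conclusion

The infinite-width kernels of AlexNet and VGG19 can be computed exactly in polynomial time. In general the cost is exponential in the size of a pooling window, and under ETH it must be.

These are complexity results. We have not implemented the algorithm, so the CIFAR-10 accuracy of these kernels remains to be measured. The lower bound concerns polynomially many bits and does not preclude estimating a few digits by sampling. We have also not extended to max pooling the finite-width training guarantee that Arora et al. proved for fully-connected nets.

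## A CNTK Derivation and Feature Maps

Yang (2020) proves the following. Suppose the forward and backward passes of a net consist of multiplications by Gaussian matrices and polynomially bounded coordinatewise maps. Suppose also that the readout weights are centered, independent of the rest, and used nowhere else. Then, as the common width tends to infinity, the tangent kernel converges almost surely. Its limit is obtained by treating pre-activations as Gaussian and the backward weights as independent copies of the forward weights.

Our nets satisfy these conditions. Let $B^{(h)}_{rr'}$ be the limiting inner product of $\partial f(x)/\partial\tilde x^{(h)}_r$ and $\partial f(x')/\partial\tilde x'^{(h)}_{r'}$. The weights of convolution $h$ contribute $\sum_{r,r'}B^{(h)}_{rr'}\Sigma^{(h)}_{rr'}$ to the kernel.

Max pooling routes the gradient at $p$ to $I_p$. Hence $B^{(h-1)}=(\mathcal L_h\mathcal T_h)^*B^{(h)}$, where $\mathcal T_h$ is the linear map $\Theta^{(h-1)}\mapsto T^{(h)}$ in (1). Unrolling $\Theta^{(h)}=\Sigma^{(h)}+\mathcal L_h\mathcal T_h\Theta^{(h-1)}$ gives exactly the sum of these contributions.

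The proofs use vectors $\phi^{(h)}_r$ and $\psi^{(h)}_r$ with Gram matrices $\Sigma^{(h)}$ and $\Theta^{(h)}$. Start with

$$\phi^{(0)}_r=\psi^{(0)}_r=\sqrt{2/F_0}\,\bigoplus_a x_{r[a]}.$$

At layer $h$, let $Z_r=G_h(\phi^{(h-1)}_r)$. Here $G_h$ is a linear isometry into a space of jointly Gaussian variables, the same for all images. Viewing random variables and random vectors as elements of $L^2$, put

$$\phi^{(h)}_r=\sqrt{2/F_h}\,\bigoplus_aM_{r[a]},\qquad\psi^{(h)}_r=\phi^{(h)}_r\oplus\sqrt{2/F_h}\,\bigoplus_a\psi^{(h-1)}_{I_{r[a]}}.\tag{3}$$

Taking inner products recovers (1) and (2). We call $\psi^{(h)}_r$ the *tangent feature* of $r$.

## B Proof of Theorem 3.1

Let $u,v$ be standard Gaussians with correlation $\rho$, and let $\bar u,\bar v$ be further independent standard Gaussians. Put

$$k(\rho)=\mathbb E[\max(0,u,\bar u)\max(0,v,\bar v)].$$

The density of $(u,v)$ satisfies $\partial_\rho=\partial_u\partial_v$. Integration by parts shows that $k'$ is the probability that $u$ and $v$ both attain their maxima. Therefore $\Theta=4(k+\rho k')$.

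Let $\varphi,\Phi$ be the standard normal density and distribution function. Then $k'=\mathbb E[g(u)g(v)]$ with $g=\mathbf 1_{(0,\infty)}\Phi$. Differentiating again, with $g'=\frac12\delta_0+\mathbf 1_{(0,\infty)}\varphi$, gives

$$k''=\frac1{8\pi\sqrt{1-\rho^2}}+\frac1{4\pi\sqrt{2-\rho^2}}+\frac{\alpha'}{8\pi}+\frac{\alpha'\beta}{4\pi^2},\qquad\alpha=\arcsin\frac\rho2,\quad\beta=\arcsin\frac{\rho}{2-\rho^2}.$$

The last two terms are $1/(2\pi\sqrt{4-\rho^2})$ times the quadrant probability for correlation $\rho/(2-\rho^2)$.

Suppose $\Theta$ is elementary. Then so is $k'=(\Theta'/4-\rho k'')/2$. The first three terms of $k''$ have elementary antiderivatives, so $\alpha'\beta$ has one too.

Both $\alpha'=(4-\rho^2)^{-1/2}$ and

$$\beta'=\frac{2+\rho^2}{(2-\rho^2)\sqrt{(1-\rho^2)(4-\rho^2)}}$$

lie in the field $\mathbb K=\mathbb C(\rho,\sqrt{1-\rho^2},\sqrt{4-\rho^2})$. The differential $d\beta$ has nonzero residues over $\rho=\sqrt2$, so $\beta$ is transcendental over $\mathbb K$. Over $\rho=\infty$, $d\beta$ is regular and $d\alpha$ has nonzero residues.

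By Liouville's theorem (Rosenlicht, 1972), an element of $\mathbb K(\beta)$ with an elementary antiderivative has the form $v_0'+\sum_i c_iv_i'/v_i$, with $c_i\in\mathbb C$ and $v_i\in\mathbb K(\beta)$. Apply this to $\alpha'\beta$.

As rational functions of $\beta$, derivatives of proper fractions and logarithmic derivatives of monic polynomials are proper fractions. So the polynomial part $\sum_{j\le e}b_j\beta^j$ of $v_0$ has its derivative in $\alpha'\beta+\mathbb K$. If its degree $e$ is at least $2$, then $b_e$ is constant. If $e\ge3$, then $db_{e-1}+eb_e\,d\beta=0$, which contradicts the residues over $\sqrt2$.

Hence $d\alpha=db_1+2b_2\,d\beta$, with $b_2$ a constant, possibly zero. This contradicts the residues over $\infty$. ∎

## C Proof of Theorem 4.1

### C.1 Orthant Probabilities

**Lemma C.1.** *Let $Y\sim\mathcal N(0,C)$ in $\mathbb R^m$, where $C$ has $b$-bit rational entries and a positive diagonal, and may be singular. Then $\mathbb P[Y>0]$ and all $\mathbb E[Y_iY_j\mathbf 1\{Y>0\}]$ can be computed within $2^{-b}$ in time $2^m\mathrm{poly}(m,b)$.*

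*Proof.* **Regularization.** Add independent $\mathcal N(0,s)$ noise to every coordinate, obtaining $Y(s)$. The sign of coordinate $i$ changes with probability at most $\sqrt{s/C_{ii}}$. By Cauchy–Schwarz, it suffices to treat $Y(s_0)$ for a power of two $s_0=2^{-O(b+\log m)}$.

For $S\subseteq[m]$, let $D_S(s)=\det(C_{SS}+sI)$. Let $q_S(s)$ be the probability that the coordinates of $Y(s)$ outside $S$ are positive, given that those in $S$ vanish. With $\bar C=C+s_0I$, two Gaussian integrations by parts give Tallis's formula at $s_0$:

$$\mathbb E[Y_iY_j\mathbf 1\{Y>0\}]=\bar C_{ij}\,q_\emptyset+\sum_{k\ne l}\bar C_{ik}\Big(\bar C_{jl}-\frac{\bar C_{jk}\bar C_{kl}}{\bar C_{kk}}\Big)\frac{q_{\{k,l\}}}{2\pi\sqrt{D_{\{k,l\}}}} .$$

The coefficients are at most $2^{\mathrm{poly}(m,b)}$. So it suffices to find the $q_S(s_0)$ with $|S|$ even to polynomially many bits.

**A triangular system.** Let $\rho=\rho_{ij|S}(s)$ be the correlation of coordinates $i,j$ given those in $S$. Plackett's identity states that the partial derivative of the orthant probability $q_S$ in this correlation is $q_{S\cup\{i,j\}}/(2\pi\sqrt{1-\rho^2})$. Thus

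$$q_S'=\sum_{i<j,\ i,j\notin S}f_{S,ij}\,q_{S\cup\{i,j\}},\qquad f_{S,ij}=\frac{(\arcsin\rho_{ij|S})'}{2\pi}.\tag{4}$$

Every conditional covariance matrix lies between $sI$ and $(s+\|C\|)I$. The sign-change bound then gives

$$|q_S(s)-2^{|S|-m}|\le m\sqrt{\|C\|/s}.$$

For a tolerance $\varepsilon<1$, choose a power of two $s_1>s_0$ at which this is at most $\varepsilon$. We solve (4) from $s_1$ down to $s_0$.

**The coefficients.** The Schur complement formulas give

$$\rho=\frac{Q(s)}{\sqrt{D_{S\cup i}D_{S\cup j}}},\qquad1-\rho^2=\frac{D_S\,D_{S\cup\{i,j\}}}{D_{S\cup i}\,D_{S\cup j}},\tag{5}$$

where $Q$ is a minor of $C+sI$. So $\rho^2$ is a rational function of degree at most $2m$. Either $\rho$ is constant or it takes each value at most $2m$ times. In both cases $\int_0^\infty|f_{S,ij}|\le m$.

Consider an interval $[2^k,2^{k+1}]$ with midpoint $c$. Each $D_S$ is a product of factors $s+\lambda$ with $\lambda\ge0$. On the complex disc $|s-c|\le3c/4$, its modulus therefore stays within a factor $4^m$ of $D_S(c)$. Also $c/(c+\|C\|)\le1-\rho(c)^2\le1$.

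By (5), $\rho$ is analytic on this disc and bounded by $2^{O(m)}$. By (5) and Cauchy's estimate, $f_{S,ij}$ is analytic on $|s-c|\le c/2$ and satisfies

$$c\,|f_{S,ij}|\le2^{O(m)}\sqrt{1+\|C\|/c}$$

there. Its Taylor series at $c$ converges on the interval at the geometric rate $2/3$.

By (5), $f_{S,ij}$ is an explicit rational function divided by $\pi\sqrt{D_SD_{S\cup\{i,j\}}}$. Its Taylor coefficients can be found by power series arithmetic. In time $\mathrm{poly}(m,b,\log(1/\varepsilon))$ we thus obtain a piecewise polynomial $\tilde f_{S,ij}$ with dyadic coefficients and

$$\int_{s_0}^{s_1}|f_{S,ij}-\tilde f_{S,ij}|\le\varepsilon .$$

**Solving the system.** Solve (4) exactly with $\tilde f$ in place of $f$ and initial values $2^{|S|-m}$, in decreasing order of $|S|$. If the $\tilde f$ have degree at most $D$, the solutions are piecewise polynomials of degree at most $m(D+1)$. Each of the at most $m/2$ levels multiplies a common denominator by $(mD+m)!$ and a power of two of polynomial length. So all numbers have polynomial length.

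Let $e_k$ be the largest error over sets with $m-|S|=k$. Then $e_0=e_1=0$ and

$$e_k\le\varepsilon+m^2\big(\varepsilon+(m+1)e_{k-2}\big).$$

Hence $e_k\le(m+1)^{O(m)}\varepsilon$, and $\log(1/\varepsilon)=\mathrm{poly}(m,b)$ suffices. There are $2^{m-1}$ sets of even size. ∎

### C.2 Near-Ties

**Lemma C.2.** *Let $(U_i)$ and $(V_j)$ be jointly Gaussian families, each of size at most $w+1$. Let $M,M'$ be their maxima and $I,J$ their maximizers. Put $d(i,j)=\|U_i-V_j\|_2$. For every $\theta>0$,*

$$\mathbb P[d(I,J)>\theta]\le2(w+1)\sqrt{\|M-M'\|_2/\theta}.$$

*Proof.* Fix $s>0$. On this event, either $|M-M'|>s$, or some pair with $d(i,j)>\theta$ has $|U_i-V_j|\le s$. So the probability is at most $\|M-M'\|_2/s+(w+1)^2s/\theta$. Optimize over $s$. ∎

Let $R\ge1$ bound all $\|\psi^{(h)}_r\|$. By (3), the largest squared norm grows by a factor of at most $2w+2$ per layer. So we can take $\log R=O(b+L\log(2w)+\log F)$.

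**Lemma C.3.** *Let $0<\zeta\le1$, and let $r,r'$ be positions, possibly $\bot$. If $\|\phi^{(h)}_r-\phi^{(h)}_{r'}\|\le\zeta^{h+1}$, then*

$$\|\psi^{(h)}_r-\psi^{(h)}_{r'}\|^2\le E_h:=17\,(2^{h+1}-1)(w+1)R^2\sqrt\zeta .$$

*Proof.* This is clear for $h=0$. For $h\ge1$, put $\Delta_a=\|M_{r[a]}-M_{r'[a]}\|_2$. By (3) and Jensen's inequality, the average of $\sqrt{\Delta_a}$ over the taps is at most $\zeta^{(h+1)/2}$.

Apply Lemma C.2 with $\theta=\zeta^h$. The probability that

$$\|\phi^{(h-1)}_{I_{r[a]}}-\phi^{(h-1)}_{I_{r'[a]}}\|>\zeta^h,$$

averaged over $a$, is at most $2(w+1)\sqrt\zeta$. Outside this event the induction hypothesis applies. By (3),

$$\|\psi^{(h)}_r-\psi^{(h)}_{r'}\|^2\le\zeta^2+2\big(E_{h-1}+4R^2\cdot2(w+1)\sqrt\zeta\big)\le E_h.\qquad∎$$

Two positions tie with positive probability only if their vectors $\phi$ coincide. Letting $\zeta\to0$ shows that their tangent features then coincide too. By induction on $h$, (3) does not depend on the tie-breaking rule.

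### C.3 The Algorithm

Fix a dyadic $\eta>0$. The algorithm maintains symmetric matrices $\hat\Sigma^{(h)}$ and $\hat\Theta^{(h)}$ on a fixed dyadic grid. Let $\hat K^{(h)},\hat T^{(h)}$ be the exact values of (1) with inputs $\hat\Sigma^{(h-1)},\hat\Theta^{(h-1)}$. For $h=0$ use $K^{(0)}$ and $0$. At each layer, compute matrices with

$$\eta I\preceq\hat\Sigma^{(h)}-\mathcal L_h\hat K^{(h)}\preceq3\eta I,\qquad\big\|\hat\Theta^{(h)}-\mathcal L_h(\hat K^{(h)}+\hat T^{(h)})\big\|_{\max}\le\eta .$$

For the first condition, compute each entry within $\eta/(2N)$ and add $2\eta I$.

These entries are supplied by Lemma C.1. Let $\hat Z\sim\mathcal N(0,\hat\Sigma^{(h-1)})$, which almost surely has no ties. For $r\in\mathcal W_p$ and $r'\in\mathcal W_{p'}$, the event $\{\hat I_p=r,\ \hat I_{p'}=r'\}$ has the form $\{Y>0\}$. Here $Y$ lists the differences $\hat Z_r-\hat Z_i$ for $i\in(\mathcal W_p\cup\{\bot\})\setminus\{r\}$, and likewise for $r'$.

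The vector $Y$ has at most $2w$ coordinates, each of variance at least $\eta$, and they include $\hat Z_r$ and $\hat Z_{r'}$. So $w^2$ calls to Lemma C.1 give both $\hat K^{(h)}_{pp'}$ and $\hat T^{(h)}_{pp'}$. The convolutions cost $O(N^2F)$ arithmetic operations per layer. It remains to show that a polynomial $\log(1/\eta)$ suffices.

**Error in $\Sigma$.** Let $\mathrm{dist}(\Sigma,\hat\Sigma)$ be the minimum of $\max_r\|Z_r-\hat Z_r\|_2$ over jointly Gaussian couplings of the two laws. Gluing couplings gives the triangle inequality. Coupling through matrix square roots gives, in operator norm,

$$\mathrm{dist}(\Sigma,\hat\Sigma)\le\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le\|\Sigma-\hat\Sigma\|^{1/2}.$$

Put $\delta_h=\mathrm{dist}(\Sigma^{(h)},\hat\Sigma^{(h)})$. Under an optimal coupling at level $h-1$, we have $\|M_p-\hat M_p\|_2\le\sqrt w\,\delta_{h-1}$. Forming the direct sums (3) and applying a Gaussian isometry shows that

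$$\mathrm{dist}(\Sigma^{(h)},\mathcal L_h\hat K^{(h)})\le\sqrt{2w}\,\delta_{h-1}.$$

Hence $\delta_h\le\sqrt{2w}\,\delta_{h-1}+\sqrt{3\eta}$, and every $\delta_h$ is at most

$$\Delta:=(L+1)(2w)^{L/2}\sqrt{3\eta}.$$

If $\Delta\le1$, it also follows that $\|K^{(h)}-\hat K^{(h)}\|_{\max}\le3wR\Delta$.

**Error in $\Theta$.** Given $\zeta\le1$, choose $\eta$ so that $\Delta\le\zeta^{L+1}/(2\sqrt w)$. Apply Lemma C.2 to the same coupling with $\theta=\zeta^L/2$. Except with probability $2(w+1)\sqrt\zeta$,

$$\|\phi^{(h-1)}_{I_p}-\phi^{(h-1)}_{\hat I_p}\|\le\theta+\Delta\le\zeta^h .$$

Lemma C.3 then gives

$$\mathbb E\|\psi^{(h-1)}_{I_p}-\psi^{(h-1)}_{\hat I_p}\|^2\le25\cdot2^L(w+1)R^2\sqrt\zeta .$$

Since $\Theta^{(h-1)}$ is the Gram matrix of the $\psi^{(h-1)}_r$, the errors $\varepsilon_h=\|\Theta^{(h)}-\hat\Theta^{(h)}\|_{\max}$ satisfy $\varepsilon_0\le\eta$ and

$$\varepsilon_h\le2\Big(\varepsilon_{h-1}+10R^2\sqrt{2^L(w+1)}\,\zeta^{1/4}+3wR\Delta\Big)+\eta .$$

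So $\varepsilon_L\le2^{-b}$ for $\log(1/\zeta)=O(b+L\log(2w)+\log F)$ and $\log(1/\eta)=O(L\log(1/\zeta))$. This proves Theorem 4.1. ∎

## D Proof of Theorem 5.1

### D.1 One Convolutional Layer

For $L=1$ we have $Z_r=\sqrt{2/9}\,\langle\xi,v_r\rangle$, where $\xi$ is a standard Gaussian in $\mathbb R^{27}$ and $v_r$ is a rational patch. Take the coordinate hyperplanes, and the hyperplanes orthogonal to the nonzero vectors among the $v_r$ and $v_r-v_{r'}$.

In fixed dimension, this arrangement can be constructed and triangulated into rational simplicial cones in polynomial time. On each cone $\{B\xi>0\}$, both maximizers are constant and both maxima are linear in $Y=B\xi$. Lemma C.1 with $m=27$ gives the contribution of the cone to (1). This proves part 1.

From now on $L\ge2$, and constants may depend on $L$.

### D.2 A Polyhedron That Counts Subset Sums

Let $a_1,\dots,a_n$ be positive integers. Write $a_S=\sum_{j\in S}a_j$, and let $\mathsf N(\tau)$ be the number of sets $S\subseteq[n]$ with $a_S=\tau$. Fix $\epsilon>0$ with $\epsilon(a_{[n]}+1)<1$.

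Put $d=2n+1$ and $z=(s_0,\dots,s_n,m_1,\dots,m_n)\in\mathbb R^d$. Let $\Lambda(z)$ be the maximum of the following $3n+2$ affine forms: $s_0$, $s_n/2$, and, for $j\in[n]$,

$$\ell_{j,0}=m_j+2s_{j-1},\qquad\ell_{j,1}=m_j+s_{j-1}+s_j,\qquad\ell_{j,2}=m_j+2s_j-\epsilon a_j .$$

**Lemma D.1.** *Let $g:\mathbb R^d\to\mathbb R$ be smooth, with $\sup\|\nabla g\|\le B$ and $\|\partial^\beta g\|_{L^1}\le B$ for $|\beta|\le d+1$. There is a polynomial $Q$ of degree at most $d$ such that*

$$\mu(t):=\int_{\Lambda\le t}g=Q(t)+(-1)^{n+1}\frac{g(0)}{d!}\sum_{S\subseteq[n]}(t-\epsilon a_S)_+^d+O\big(2^{\mathrm{poly}(n)}B|t|^{d+1}\big),$$

*with an error bound that is uniform in $\epsilon$ and the $a_j$.*

*Proof.* Since $2\ell_{j,1}\ge\ell_{j,0}+\ell_{j,2}$, the indices $i$ with $\ell_{j,i}>t$ form an interval. Splitting according to its first element gives

$$\mathbf 1\{\Lambda\le t\}=\big(1-\mathbf 1\{s_0>t\}\big)\,\mathbf 1\{s_n\le2t\}\prod_{j=1}^n\Big(\mathbf 1\{\ell_{j,0}\le t\}-\sum_{i=0}^1\mathbf 1\{\ell_{j,i}\le t<\ell_{j,i+1}\}\Big).$$

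Expand this into $2\cdot3^n$ terms. Call a term *full* if it uses $\mathbf 1\{s_0>t\}$ and, for each $j$, a two-sided indicator with some index $i_j$. Full terms have sign $(-1)^{n+1}$ and correspond to the sets $S=\{j:i_j=1\}$.

Up to a null set, the region of a full term is where the following $d+1$ slacks are nonnegative:

$$s_0-t,\qquad t-\ell_{j,i_j}\ \text{ and }\ \ell_{j,i_j+1}-t\quad(j\in[n]),\qquad2t-s_n .$$

Their sum telescopes to $t-\epsilon a_S$. In the variable order $s_0,(m_1,s_1),\dots,(m_n,s_n)$, the linear parts of the first $d$ slacks form a block triangular matrix of determinant $\pm1$. So the region is a simplex of volume $(t-\epsilon a_S)_+^d/d!$.

On this simplex $t\le s_0\le\dots\le s_n\le2t$ and $|m_j|=O(t)$. Hence $g=g(0)+O(nBt)$ there, and the full terms give the displayed sum.

Every other term imposes a proper subset of the constraints of some full term. Any $d$ of the slacks have determinant $\pm1$, because all $d+1$ linear parts sum to zero. The region is therefore a translate $\mathcal R+tv$ of a region $\mathcal R$ independent of $t$, with $\|v\|_1\le2^{\mathrm{poly}(n)}$ by Cramer's rule.

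The derivative of order $d+1$ of $\int_{\mathcal R}g(z+tv)\,dz$ is at most $\|v\|_1^{d+1}B$ in absolute value. Taylor's theorem at $t=0$ completes the proof. ∎

### D.3 Writing the Polyhedron into an Image

Consider images whose nonzero pixels are at $\ell_\infty$ distance at least $2L$ from each other and at least $L$ from the edge. There are no biases, so padding has no effect on them.

In (3), each block of $\phi^{(L-1)}_r$ or $\psi^{(L-1)}_r$ depends on a square of pixels of radius $L-1$. This square contains at most one nonzero pixel, and the block vanishes if it contains none. The variables entering the global maximum, and their tangent features, are therefore additive:

$$Z_r=\sum_{o}\Gamma_o(x_{r+o}),\qquad\psi^{(L-1)}_r=\sum_{o}\Psi_o(x_{r+o}),\qquad o\in\{-L,\dots,L\}^2.\tag{6}$$

Here $\Gamma_o(y)$ and $\Psi_o(y)$ are the values produced by a lone pixel $y$ at offset $o$. Both are positively homogeneous in $y$.

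Let $\nu=n+2$, and define the colors $y_k=(1,k/\nu,0)$ for $0\le k\le\nu$.

**Lemma D.2.** *The covariance matrix of the family $(\Gamma_o(y_k))_{o,k}$ has its eigenvalues in $[c\nu^{-3},C\nu]$, for constants $c,C>0$.*

*Proof.* The upper bound follows from the trace. For the lower bound, we follow the responses to a lone pixel through the layers.

Up to a constant factor, the first-layer activations are $\sigma(\xi_o+k\xi_o'/\nu)$ for $o\in\{-1,0,1\}^2$, with all $\xi_o,\xi'_o$ independent standard Gaussians. By independence over $o$, it suffices to show that

$$f=\sum_k\beta_k\,\sigma(\xi+k\xi'/\nu)$$

has variance at least $c\nu^{-3}\|\beta\|^2$.

Fix $\xi'\in[1,2]$. As a function of $\xi$, $f$ has kinks $\xi_k\in[-2,0]$ that are at least $1/\nu$ apart. On the interval of length $1/\nu$ centered at $\xi_k$, the function $f-\mathbb Ef$ is an affine function plus $\beta_k|\xi-\xi_k|/2$. By scaling, the integral of its square there is at least $c\beta_k^2\nu^{-3}$. The Gaussian density is bounded below on these regions, which proves the bound for the first layer.

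Now suppose the activations for offsets $\|o\|_\infty\le h$ have Gram matrix at least $\lambda I$. Every offset with $\|o\|_\infty\le h+1$ is brought into this range by some tap. Different taps occupy orthogonal blocks of (3), so the next pre-activations have Gram matrix at least $\frac29\lambda I$.

Finally, $\sigma(Z)=Z/2+|Z|/2$, and the odd and even parts are orthogonal. So a ReLU loses at most a factor $4$. Induction on $h$ finishes the proof. ∎

Let $o_*=(L,L)$ and $o_1=-o_*$, and let $o_2,o_3$ be the other two corners of the receptive field. Put

$$A_o=\Gamma_o(y_0),\qquad A=A_{o_*},\qquad B_o=\Gamma_o(y_\nu).$$

Define a Gaussian vector $X\in\mathbb R^d$ as follows. Its $m_j$ coordinate is $\Gamma_{o_1}(y_j)$. Its $s_j$ coordinate is $\Gamma_{o_2}(y_{j+1})$ for even $j$ and $\Gamma_{o_3}(y_{j+1})$ for odd $j$. The variables of any one affine form then use different corners.

Fix $0<\delta\le\frac12$ and $t\in[-1,1]$. The image $x^t$ is tiled by square cells of side $4L+1$. A cell has nonzero pixels only at the offsets $o_*,o_1,o_2,o_3$ from its center, so each position sees only the nonzero pixels of its own cell. All cells are blank except the following $3n+4$.

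- **Constraint cells.** There is one for each form $\ell(z)=\lambda_0+\sum_i\lambda_iz_i$. It has the pixel $(1+\delta\lambda_0)y_0$ at $o_*$. For each variable of the form, with $X_i=\Gamma_o(y_k)$, it has the pixel $\delta\lambda_iy_k$ at $o$. By (6), the value at its center is $A\,(1+\delta\ell(X/A))$.
- **The probe cell.** It has the single pixel $(1+\delta t)y_0$ at $o_*$. The value at its center is $(1+\delta t)A$.
- **The guard cell.** It has $2y_0$ at $o_*$ and $y_\nu$ at $o_1$. Its role is to dominate the off-center positions of the other cells.

The image has $P^2=O(n)$ pixels.

The nonzero values in the guard cell are $2A_o$ for $o\ne o_*$, $B_o$ for $o\ne o_1$, and $2A+B_{o_1}$. Call them $V_1,\dots,V_J$, where $J$ is a constant. Put

$$U_0=A,\qquad U_j=A-V_j\quad(j\in[J]).$$

The vector $U$ is a fixed invertible linear image of $(A_o,B_o)_o$. By Lemma D.2, $(U,X)$ has a density $\gamma$, and its covariance eigenvalues lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$.

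Let $\kappa_i$ be the squared distance between $\Psi_{o_*}(y_0)$ and the tangent feature of the position carrying $V_i$. This is a constant, and $\kappa_i\ge\mathrm{Var}\,U_i>0$. Define

$$g(z)=\sum_{i=1}^J\kappa_i\int_{\{u_i=0,\ u_j>0\ \forall j\ne i\}}u_0^{d+1}\,\gamma(u,u_0z)\,du,\tag{7}$$

where each integral is over the $J$ free coordinates. This function does not depend on $\epsilon$, $\delta$ or $t$.

The eigenvalue bounds give $\gamma\ge2^{-\mathrm{poly}(n)}$ on the unit cube, and

$$|\partial^\beta\gamma(v)|\le2^{\mathrm{poly}(n)}e^{-\|v\|^2/\mathrm{poly}(n)}\qquad(|\beta|\le d+1).$$

Consequently $g(0)\ge2^{-\mathrm{poly}(n)}$, and $g$ satisfies the hypotheses of Lemma D.1 with $B=2^{\mathrm{poly}(n)}$. For the $L^1$ bounds, substitute $z'=u_0z$, which leaves the factor $u_0^{1+|\beta|}$.

### D.4 Reading the Measure from the Kernel

Put $D(t)=\Theta(x^t,x^t)-2\Theta(x^t,x^{-1})+\Theta(x^{-1},x^{-1})$.

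**Lemma D.3.** *Let $\mu$ be as in Lemma D.1, with $g$ from (7). For $-1<t\le1$,*

$$D(t)=2\delta\int_{-1}^t\mu(t')\,dt'+O\big(\mathrm{poly}(n)\,\delta^{3/2}\big).$$

*Proof.* **Reduction to a switch of the maximizer.** Let $M^t$ be the global maximum for $x^t$, and let $\psi^t$ be the tangent feature of the maximizer. By (3),

$$D(t)=2\,\mathbb E(M^t-M^{-1})^2+2\,\mathbb E\|\psi^t-\psi^{-1}\|^2 .$$

Let $M^\circ$ be the maximum over $\bot$ and all positions outside the probe cell. It does not depend on $t$. An off-center probe value $(1+\delta t)A_o$ is almost surely below $\max(0,2A_o)$. Hence

$$M^t=\max\big(M^\circ,(1+\delta t)A\big),$$

and the first expectation is $O(\delta^2)$.

If the probe center wins in both images or in neither, then $\|\psi^t-\psi^{-1}\|^2=O(\delta^2)$. Up to a null set, the remaining event is

$$\mathcal S=\{(1-\delta)A<M^\circ<(1+\delta t)A\}.$$

On $\mathcal S$ we have $A>0$ and $M^\circ>0$, and there are three cases.

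1. $M^\circ$ is attained at the center of a constraint cell. By (6), $\|\psi^t-\psi^{-1}\|^2=O(\delta^2)$.
2. $M^\circ$ is attained at an off-center position of a constraint cell, which we call a *stray*. Then $\|\psi^t-\psi^{-1}\|^2=O(1)$.
3. $M^\circ=V_i$ for some $i$. Then $\|\psi^t-\psi^{-1}\|^2=\kappa_i+O(\delta)$.

**Removing the strays.** Let $H=\max_{o,k}|\Gamma_o(y_k)|$ and $V=\max(0,V_1,\dots,V_J)$. Each form has $|\lambda_0|\le1$ and $\sum_{i\geq1}\lambda_i\le3$. So a stray value $Z_r$ is within $4\delta H$ of either $0$ or some $A_o$ with $o\ne o_*$. Therefore

$$Z_r\le V/2+4\delta H.\tag{8}$$

Moreover, $Z_r$ is a linear combination of members of the family in Lemma D.2 other than $A$. Hence $\mathrm{Var}(Z_r-A)\ge1/\mathrm{poly}(n)$.

We discard the following events, whose total probability is $O(\mathrm{poly}(n)\delta^{3/2})$:

- $H>\delta^{-1/4}$;
- two of $|U_0|,\dots,|U_J|$ are at most $10\delta^{3/4}$;
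- $|Z_r-A|\le16\delta^{7/4}$ for some stray $r$.

In case 2, (8) and $V\le M^\circ$ give $M^\circ\le8\delta^{3/4}$. Then $A\le16\delta^{3/4}$ and $|M^\circ-A|\le\delta A\le16\delta^{7/4}$. So case 2 has been discarded.

**The guard.** Outside the discarded events and a null set, we claim that $\mathcal S\cap\{M^\circ=V_i\}$ coincides with

$$\mathcal E_i=\Big\{U_j>0\ \ \forall j\ne i,\quad\delta A\max\big(-1,\Lambda(X/A)\big)<-U_i<\delta At\Big\},$$

where $j$ ranges over $0,\dots,J$. Either event gives $|U_i|\le\delta A\le\delta^{3/4}$, and hence $|U_j|>10\delta^{3/4}$ for all $j\ne i$.

On the first event, $U_0>0$ and $U_j\ge U_i$ for $j\in[J]$, so all $U_j$ with $j\ne i$ are positive. The remaining inequalities say that $V_i$ exceeds all constraint centers and lies between the two probe values. Conversely, on $\mathcal E_i$ we have $V=V_i>9\delta^{3/4}$. By (8), $V_i$ also exceeds every stray, so $M^\circ=V_i$. This proves the claim.

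Condition on $X$ and on all $U_j$ with $j\ne i$. If these $U_j$ are positive, $\mathcal E_i$ confines $U_i$ to a subinterval of $[-\delta A,\delta A]$ of length

$$\delta A\int_{-1}^t\mathbf 1\{\Lambda(X/A)\le t'\}\,dt' .$$

The conditional density of $U_i$ is bounded by $\mathrm{poly}(n)$ and is $\mathrm{poly}(n)$-Lipschitz. Thus $\mathbb P[\mathcal E_i]=O(\mathrm{poly}(n)\delta)$, and replacing the density by its value at $0$ changes this probability by $O(\mathrm{poly}(n)\delta^2)$. Substituting $X=u_0z$ and using (7) gives

$$\sum_i\kappa_i\,\mathbb P[\mathcal E_i]=\delta\int_{-1}^t\mu(t')\,dt'+O(\mathrm{poly}(n)\delta^2).\qquad∎$$

### D.5 Completing the Reduction

Here "poly" denotes a polynomial in the bit length of $a_1,\dots,a_n$ that does not depend on $\epsilon$. Put

$$k=d+1,\qquad\delta=\epsilon^{2k+2},\qquad\chi=2(-1)^{n+1}g(0)\,\delta\,\epsilon^k .$$

By Lemmas D.1 and D.3 and the lower bound on $g(0)$, for real $|\tau|\le a_{[n]}+1$ we have

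$$D(\epsilon\tau)=\tilde Q(\tau)+\frac\chi{k!}\sum_S(\tau-a_S)_+^k+O\big(2^{\mathrm{poly}}\epsilon\,|\chi|\big),$$

where $\tilde Q$ is a polynomial of degree at most $k$.

For an integer $0\le\tau\le a_{[n]}$, subtract the $k$-th finite difference on $[\tau-1,\tau]$ from the one on $[\tau,\tau+1]$:

$$\mathcal J(\tau)=k^k\sum_{i=0}^k(-1)^{k-i}\binom ki\Big[D\big(\epsilon(\tau+\tfrac ik)\big)-D\big(\epsilon(\tau-1+\tfrac ik)\big)\Big].$$

This operation annihilates every function that is a polynomial of degree at most $k$ on $[\tau-1,\tau+1]$. That includes $\tilde Q$ and all terms with $a_S\ne\tau$. Each term with $a_S=\tau$ contributes $\chi$. Thus

$$\mathcal J(\tau)=\chi\big(\mathsf N(\tau)+O(2^{\mathrm{poly}}\epsilon)\big).$$

We have $\mathsf N(0)=1$ and $\mathsf N(\tau)\le2^n$. For a sufficiently small $\epsilon$ of polynomial bit length, $\mathsf N(\tau)$ is therefore the integer nearest to $\mathcal J(\tau)/\mathcal J(0)$. This remains true if each kernel value is known only within $\delta^2$.

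We have computed $\mathsf N(\tau)$ from $O(n)$ kernel evaluations, to polynomially many bits, on rational images with $O(n)$ pixels.

The textbook reduction from 3-SAT to Subset Sum preserves the number of solutions (Cormen et al., 2009). So computing $\mathsf N(\tau)$ is #P-hard. That reduction produces a number of integers linear in the number of variables and clauses. Under ETH, 3-SAT has no algorithm subexponential in this quantity (Impagliazzo et al., 2001). A kernel algorithm running in time $2^{o(P^2)}\mathrm{poly}(b)$ would therefore contradict ETH.

Finally, regression on a single image $x'$ with label $1$ predicts $f_{x'}(x)=\Theta(x,x')/\Theta(x',x')$. For $x=x^t$ and $x'=x^{-1}$,

$$\frac{D(t)}{\Theta(x',x')}=\frac{f_{x'}(x)}{f_x(x')}-2f_{x'}(x)+1 .$$

Both predictions lie in $[\frac12,2]$, because $D(t)\le2^{\mathrm{poly}}\delta$ while $\Theta(x',x')\ge2\,\mathbb EV^2$, a positive constant. So the right side can be evaluated accurately from the predictions. The factor $\Theta(x',x')$ cancels in $\mathcal J(\tau)/\mathcal J(0)$, and the same reduction applies. ∎
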